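# Convergence Guarantees for Profile Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$th occupancy probability (OP) of a sample is the combined mass of the symbols observed exactly $k$ times. Estimators with good guarantees for all $k$ are designed by hand, by switching between the Good-Turing and empirical estimators or by smoothing them. Profile maximum likelihood (PML) requires no such design, but its known guarantees over unrestricted alphabets stop at an accuracy of about $n^{-1/3}$. In this work we show that PML estimates all the OP's simultaneously, with a total squared error of $1/n$ up to logarithmic factors. For each $k\le n/2$ it attains the minimax risk $1/(n\sqrt{k+1})$, again up to logarithmic factors and regardless of the alphabet size. The proof rests on a localization theorem: a global maximizer of the profile likelihood fits every range of counts separately. The same theorem shows that the PML estimate of Shannon entropy is minimax rate-optimal at every accuracy.

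**Keywords:** Profile Maximum Likelihood, Occupancy Probability, Good-Turing Estimator, Missing Mass, Entropy Estimation

## 1. Introduction

Let $X^n$ consist of $n$ independent draws from an unknown distribution $p$ on a countable alphabet. Denote by $\Phi_k$ the number of symbols that occur $k$ times, and by $M_k$ their total probability. The occupancy probabilities $M_0,\dots,M_n$ tell us how much mass to give to the symbols of each frequency, and are therefore central to large alphabet modeling.

Neither of the two classical estimators is suitable for all $k$. The Good-Turing (GT) estimator $(k+1)\Phi_{k+1}/n$ is accurate for rare symbols, and the maximum likelihood (ML) estimator $k\Phi_k/n$ for frequent ones. Painsky (2022) bounded the worst-case mean squared error (MSE) of both, and showed that a hybrid of the two has an MSE of $O(n^{-4/5})$ for every $k$. One other scheme performed well across his experiments, although it came without a guarantee. This was an approximate version of *profile maximum likelihood* (PML), which fits the distribution under which the observed $\Phi_1,\Phi_2,\dots$ are most likely.

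This observation raises a basic question. Does the likelihood principle, applied to the profile, recover the accuracy of GT for rare symbols, of ML for frequent ones, and of the best smoother in between? The existing theory cannot answer it. That theory pays for the complexity of the whole profile at once, and so it ends at an accuracy of about $n^{-1/3}$, whereas GT has an accuracy of $n^{-1/2}$.

In this work we answer the question affirmatively. We show that with high probability, for all $k\ge1$ at once,

$$|\hat M^{PML}_k-M_k|=O\left(\frac{\sqrt{k\Phi_k}}{n}\log^6 n\right),\qquad |\hat M^{PML}_0-M_0|=O\left(\frac{\log^4 n}{\sqrt n}\right).$$

These bounds hold for a fixed sample size and for the unmodified PML. Our contributions are as follows:

- A localization theorem for PML. It implies that the fitted distribution reproduces each $\Phi_k$ to within its sampling noise, up to logarithmic factors.
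- Minimax optimality of PML, up to logarithmic factors, for each OP with $k\le n/2$.
- Simultaneous convergence rates for all the OP's, which are also optimal up to logarithmic factors.
- Minimax optimality of the PML entropy estimate, up to a constant, with no restriction on the accuracy.

Section 2 surveys related results and Section 3 defines the problem. Section 4 develops the localization theorem. We apply it to individual OP's in Section 5, to all of them together in Section 6, and to other properties in Section 7. Section 8 discusses limitations and open problems.

## 2. Previous Work

The GT estimator was published by Good (1953), and McAllester and Schapire (2000) established convergence rates for it. Drukh and Mansour (2005) and Painsky (2022) analyzed hybrids of GT and ML. Acharya et al. (2013) improved on these hybrids with carefully chosen linear combinations of the $\Phi_j$'s. Their estimator has an $\ell_1$ error of $n^{-1/4}$ up to logarithmic factors, which they showed to be optimal.

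The minimax MSE of a single OP is now known. It is of order $1/n$ for $k=0$ (Rajaraman et al., 2017). For $1\le k\le n/2$ and unrestricted alphabets, Yi and You (2026, Theorem 2.1) determined it up to constants. In particular, every estimator satisfies

$$\sup_p\mathbb E(\hat M_k-M_k)^2\ge \frac{c}{n\sqrt k}\tag{1}$$

for an absolute constant $c>0$. Their upper bound uses a filter that is tuned to $k$ and $n$.

PML was introduced by Orlitsky et al. (2004). Acharya et al. (2017) observed that there are at most $e^{3\sqrt n}$ profiles. They deduced that the PML plug-in matches any profile-based estimator of a symmetric property, at twice the error and $e^{3\sqrt n}$ times the failure probability. Hao and Orlitsky (2019) extended the range of applications. Han and Shiragur (2021) reduced the exponent to about $n^{1/3}$, which gives optimality for entropy and several other problems at accuracies above $n^{-1/3}$. Han (2021) showed that this competitive analysis is tight, and that PML is not optimal for every Lipschitz property below that accuracy. Han et al. (2025) related PML to maximum likelihood for Poisson mixtures. They obtained a nearly optimal Kullback-Leibler regret of about $n^{-2/3}$, which is the same scale squared.

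Higher accuracy has been reached by changing the method. The truncated PML of Hao and Orlitsky (2019) and the pseudo PML of Charikar et al. (2019) fit only a chosen part of the profile, and treat the remaining symbols empirically. To our knowledge, no alphabet-free guarantee near $n^{-1/2}$ was available for PML itself, even for the missing mass.

Our analysis borrows several ideas. We count profiles as in Acharya et al. (2017), but only within a window of counts. We compare PML with Poisson mixtures, as do Han et al. (2025). Passing from the accuracy of a mixture to that of its posterior mean is a standard step in empirical Bayes (Jiang and Zhang, 2009). The iteration in Section 4.3 is the hole-filling technique of Widman (1971), from the theory of elliptic equations.

## 3. Problem Statement

Let $\mathcal P$ be either $\Delta_m$, the distributions on $m$ symbols, or $\Delta$, the distributions on a countably infinite alphabet. Let $p\in\mathcal P$ and $n\ge2$. Denote by $N_u$ the number of appearances of the symbol $u$ in $X^n$, so that

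$$\Phi_k=\sum_u\mathbb 1(N_u=k),\qquad M_k=\sum_u p(u)\mathbb 1(N_u=k).$$

The *profile* is $\Phi=(\Phi_k)_{k\ge1}$. Let $P_q(\phi)$ be the probability that $n$ draws from $q$ have the profile $\phi$. For $0<\beta\le1$, we call $\hat p\in\mathcal P$ a *$\beta$-PML distribution* if

$$P_{\hat p}(\Phi)\ge\beta\sup_{q\in\mathcal P}P_q(\Phi).\tag{2}$$

The exact PML corresponds to $\beta=1$. Allowing $\beta<1$ also covers the case where the supremum over $\Delta$ is not attained. The PML estimator of an OP is its conditional expectation under the fitted distribution,

$$\hat M_k^{PML}\triangleq\mathbb E_{Z^n\sim\hat p}\left(\sum_u\hat p(u)\mathbb 1(N_u(Z^n)=k)\;\Big|\;\Phi(Z^n)=\Phi(X^n)\right).\tag{3}$$

In words, (3) is the probability that the fitted model assigns, given the profile, to the next symbol having been seen $k$ times. The worst-case risk of an estimator is $R_n(\hat M_k,\mathcal P)\triangleq\sup_{p\in\mathcal P}\mathbb E(\hat M_k-M_k)^2$.

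For a confidence parameter $0<\delta<1$ we set

$$L\triangleq\log\frac{en}{\beta\delta}.$$

The letter $C$ and the notations $\lesssim$, $\asymp$ and $O(\cdot)$ refer to absolute constants. All the derivations are carried out for $\Delta_m$, and none of the bounds in Sections 4–6 depends on $m$. Appendix E transfers Theorems 6 and 7, and hence their corollaries, to $\Delta$.

## 4. Localization of the PML Distribution

### 4.1 Poisson Analysis

Define $\pi_j(x)=e^{-x}x^j/j!$ and $d(a,x)=a\log(a/x)-a+x$. We use the elementary facts

$$\pi_j(x)=\pi_j(j)e^{-d(j,x)},\qquad d(a,x)\ge(\sqrt a-\sqrt x)^2,\qquad \pi_0(0)\ge\dots\ge\pi_n(n)\ge\frac1{e\sqrt n}.\tag{4}$$

Further, if $S$ is a Poisson variable or a sum of independent indicators, then the Chernoff bound reads

$$\mathrm P\big(d(S,\mathbb ES)>t\big)\le2e^{-t}.\tag{5}$$

Let $\mu_u=np(u)$ and $\lambda_u=n\hat p(u)$ be the true and the fitted *rates*. Let $\phi$ be the observed profile. Since the alphabet is finite, we let profiles include the number of zero counts. Denote by $W_x(\psi)$ the probability that independent Poisson variables with a vector of rates $x$ have the profile $\psi$.

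Let $\mathbb P$ be the law of independent variables $Y_u\sim\mathrm{Pois}(\lambda_u)$, and let $\mathbb Q_0$ be this law conditioned on the profile being $\phi$. The profile fixes the total count, so that

$$n\hat M^{PML}_k=\mathbb E_{\mathbb Q_0}\sum_u\lambda_u\mathbb 1(Y_u=k).$$

The following proposition is the only place where Sections 4–6 use the optimality of $\hat p$.

**Proposition 1** *Let $A$ be a set of symbols, $y$ a vector of counts on $A$ with profile $\psi$, and $\lambda'$ any vector of rates on $A$. Then*

$$\mathbb Q_0(Y_A=y)\,W_{\lambda'}(\psi)\le\beta^{-1}\,\mathbb P(Y_A=y).$$

**Proof** For any $m$ rates $x$ with sum $s>0$ we have $W_x(\phi)=\pi_n(s)P_{x/s}(\phi)\le\beta^{-1}W_\lambda(\phi)$, by (2) and (4). Let $x$ equal $\lambda'$ on $A$ and $\lambda$ elsewhere. Then

$$W_{\lambda'}(\psi)\,W_{\lambda_{A^c}}(\phi-\psi)\le W_x(\phi)\le\beta^{-1}W_\lambda(\phi).$$

The claim follows, since $\mathbb Q_0(Y_A=y)=\mathbb P(Y_A=y)\,W_{\lambda_{A^c}}(\phi-\psi)/W_\lambda(\phi)$. ■

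We now fix four parameters,

$$r=10\sqrt L,\qquad\varepsilon=e^{-50L},\qquad b=4\lceil80L\rceil^2,\qquad w=128r^2b\asymp L^3.$$

We say that a rate $x$ and a count $j$ are *close* if $|\sqrt x-\sqrt j|\le r$. For $Y\sim\mathrm{Pois}(x)$ we have

$$\mathrm P\big(|\sqrt Y-\sqrt x|>r-1\big)\le6xe^{-(r-2)^2}.$$

For $x\ge1$ this follows from (4) and (5). For $x<1$ we first apply $\pi_j(x)\le ex\,\pi_j(1)$, which holds for $j\ge1$. Summing over the symbols gives

$$\sum_u\ \sum_{j:\,|\sqrt j-\sqrt{\lambda_u}|>r-1}\pi_j(\lambda_u)\le e^{-L}\varepsilon,\tag{6}$$

and the same holds for $\mu$.

Proposition 1 with $A=\{u\}$ and $\lambda'=j\le n$ yields $\mathbb Q_0(Y_u=j)\le e^L\pi_j(\lambda_u)$. By (6), every $Y_u$ is then close to its rate $\lambda_u$, except with $\mathbb Q_0$-probability at most $\varepsilon$. We denote by $\mathbb Q$ the law $\mathbb Q_0$ conditioned on this event.

It is convenient to discard pairs that are not close. Let $\tilde\pi_j(x)=\pi_j(x)\mathbb 1(x\text{ is close to }j)$, and let $I_j$ be the set of symbols whose fitted rates are close to $j$. Define

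$$f_j=\sum_u\tilde\pi_j(\mu_u),\qquad \hat f_j=\sum_u\tilde\pi_j(\lambda_u),\qquad \theta_j=\frac1{f_j}\sum_u\mu_u\tilde\pi_j(\mu_u),\qquad\hat\theta_j=\frac1{\hat f_j}\sum_u\lambda_u\tilde\pi_j(\lambda_u),$$

where the last two are used only when their denominators are positive. Notice that $f_j,\hat f_j\le n$ for $j\ge1$. The rates close to $k\ge1$ form an interval, whose length we denote by $\sigma_k$. We have $\sigma_k\lesssim L\sqrt k$.

**Proposition 2** *With probability at least $1-\delta$, every $N_u$ is close to $\mu_u$, and*

$$d(\phi_j,f_j)\lesssim L\qquad\text{for all }j\ge0,\tag{7}$$

$$|nM_k-\phi_k\theta_k|\lesssim\sigma_k\big(\sqrt{Lf_k}+L\big)\qquad\text{for all }k\ge1\text{ with }f_k>0,\tag{8}$$

$$|nM_0-\phi_1|\lesssim L\sqrt{f_1}+L^2.\tag{9}$$

The proof appears in Appendix A. We call such a sample *typical*. In the remainder of Sections 4 and 5 we fix a typical sample and an arbitrary $\beta$-PML distribution.

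### 4.2 The Cost of a Set of Symbols

For a set of symbols $A$, let $\mathbb Q_A$ and $\mathbb P_A$ be the two laws of $Y_A$. We define the *cost* of $A$ as

$$\mathcal E(A)\triangleq D_{KL}(\mathbb Q_A\,\|\,\mathbb P_A).$$

The cost measures how far the symbols of $A$ must depart from their fitted laws in order to produce the observed profile. It is finite. Since $\mathbb P$ is a product measure, disjoint sets satisfy

$$\mathcal E(A)+\mathcal E(B)\le\mathcal E(A\cup B).\tag{10}$$

Define $\Psi^A_j=\sum_{u\in A\cap I_j}\mathbb 1(Y_u=j)$ and $\hat f^A_j=\sum_{u\in A}\tilde\pi_j(\lambda_u)$. Under $\mathbb Q$, the vector $\Psi^A$ is the profile of $Y_A$.

**Proposition 3** *Let $J$ be a nonempty finite set that contains every count close to a fitted rate in $A$.*

*(i) We have $\mathbb E_{\mathbb Q}\sum_jd(\Psi^A_j,\hat f^A_j)\le\mathcal E(A)+L|J|$.*

*(ii) Let $G$ be a measure with $0\le G\le\sum_u(\delta_{\lambda_u}+\delta_{\mu_u})$, where $\delta_x$ is a unit mass at $x$. Let $g_j=\int\tilde\pi_j\,dG$. Then*

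$$\mathcal E(A)\le\mathbb E_{\mathbb Q}\sum_jd(\Psi^A_j,g_j)+3L|J|.$$

*(iii) Let each of $Z_1,\dots,Z_N$ have the form $\sum_{u\in A}\xi_u(Y_u)$, with $\mathbb E_{\mathbb P}Z_i=0$, $|\xi_u|\le\sigma$ and $\sum_u\mathbb E_{\mathbb P}\xi_u^2\le V$. Then*

$$\mathbb E_{\mathbb Q}\max_i|Z_i|\lesssim\sqrt{V\tau}+\sigma\tau,\qquad\text{where }\tau=\mathcal E(A)+\log(2N).$$

The proof appears in Appendix B. Part (ii) bounds the cost of $A$ by the misfit of any competing Poisson mixture.

### 4.3 Window Analysis

We now bound the cost of the symbols whose fitted rates lie in a window around $k$. The true rates are a natural competitor, and they fit $\Psi^A$ well inside the window. However, they may fit poorly near its edges, where $\Psi^A$ depends on the fitted rates. We therefore use the true rates inside the window and pass gradually to the fitted ones. The next proposition controls this passage. Its proof appears in Appendix C.

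**Proposition 4** *For every integer $\ell\ge b$ there are weights $c_0,\dots,c_\ell\in[0,8b/\ell]$ with $\sum_sc_s\le4$, such that the following holds whenever $\sqrt j\ge4r\ell$.*

*(i) For $0\le s\le\ell$ we have $\sqrt{j+s}\le\sqrt j+1$, and $(x/j)^s\in[1/e,e]$ for all $x$ close to $j$. Further,*

$$f_j/(2e)-\varepsilon\le f_{j+s}\le ef_j+\varepsilon,$$

*and the same holds for $\hat f$.*

*(ii) Let $h(x)=\gamma(\ell\log(x/j))$, where $\gamma(y)=\sum_{i\ge0}a_iy^i$ and $|a_i|\le b^{-i}$. Then*

$$\Big|\sum_uh(\mu_u)\tilde\pi_j(\mu_u)-\sum_uh(\lambda_u)\tilde\pi_j(\lambda_u)\Big|\le2\sum_{s=0}^\ell c_s|f_{j+s}-\hat f_{j+s}|+1.$$

Define $F_j=f_j+\hat f_j+1$ and $\rho_j=(f_j-\hat f_j)^2/F_j$. Part (i) gives $F_{j+s}\asymp F_j$. By (4) and (7),

$$\rho_j\le2\Big(\sqrt{f_j}-\sqrt{\hat f_j}\Big)^2\lesssim d(\phi_j,\hat f_j)+L.\tag{11}$$

Fix $k\ge0$. For $t=1,2,\dots$ let

$$A_t=\{u:|\sqrt{\lambda_u}-\sqrt k|\le tw\},\qquad J_t=\{j\ge0:|\sqrt j-\sqrt k|\le(t+2)w\}.$$

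Then $L|J_t|\lesssim t^2\Lambda_k$, where $\Lambda_k\triangleq Lw(\sqrt k+w)$. Fix $t$, and write $A=A_{t+1}$ and $B=A_{t+1}\setminus A_t$.

**The cutoff.** We define a function $\chi:[0,\infty)\to[0,1]$. It has an upper transition centered at $z=\sqrt k+(t+\frac12)w$. If $\sqrt k>(t+1)w$, it also has a lower transition centered at $z=\sqrt k-(t+\frac12)w$. In both cases $z\ge w/2$. Set $\ell=\lfloor z/(8r)\rfloor$, so that $\ell\ge z/(16r)\ge b$. For $|\sqrt x-z|<w/8$ let

$$\chi(x)=\mathcal N\left(\pm\frac\ell b\log\frac x{z^2}\right),\tag{12}$$

where $\mathcal N$ is the standard normal distribution function. The sign is positive at the lower transition and negative at the upper one. We set $\chi=1$ between the transitions, or everywhere below the upper one if there is no lower one. Elsewhere $\chi=0$. Thus $\chi(\lambda_u)=1$ for $u\in A_t$, and $\chi(x)=0$ when $|\sqrt x-\sqrt k|>(t+1)w$.

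If $|\sqrt x-z|\ge w/8$, then $|\log(x/z^2)|\ge w/(8z)$. The argument of $\mathcal N$ in (12) is then at least $w/(128rb)=r$ in absolute value. Hence (12) holds throughout $|\sqrt x-z|\le w/2$, up to an error of $\mathcal N(-r)\le\varepsilon$. In addition, for $i\ge1$ we have

$$|\mathcal N^{(i)}|\le\frac1{2\pi}\int|y|^{i-1}e^{-y^2/2}dy\le i!.$$

The right side of (12) therefore has the form required in Proposition 4(ii), for every $j\ge1$.

**The competitor.** We apply Proposition 3(ii) with

$$G=\sum_{u\in A}\Big(1-\frac{\chi(\lambda_u)}2\Big)\delta_{\lambda_u}+\sum_u\frac{\chi(\mu_u)}2\,\delta_{\mu_u}.$$

This gives $g_j=\hat f^A_j+\eta_j/2\ge\hat f_j^A/2$, where

$$\eta_j=\sum_u\chi(\mu_u)\tilde\pi_j(\mu_u)-\sum_u\chi(\lambda_u)\tilde\pi_j(\lambda_u).$$

Both $\Psi_j^A$ and $g_j$ vanish outside $J_t$. For each center $z$, define

$$T_z=\{j:|\sqrt j-z|\le w/8+r\},\qquad T_z'=\{j:|\sqrt j-z|\le w/4\}.$$

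If $j$ lies in no $T_z$, then $\chi$ is identically $1$ or identically $0$ on the rates close to $j$. This leaves three cases. The identities below hold $\mathbb Q$-almost surely.

- **$\chi=1$ on the rates close to $j$.** Here $\Psi^A_j=\phi_j$ and $g_j=(\hat f^A_j+f_j)/2$. By convexity and (7),
$$d(\Psi^A_j,g_j)\le\tfrac12d(\Psi^A_j,\hat f^A_j)+CL.$$

- **$\chi=0$ on the rates close to $j$.** Here $I_j\cap A_t=\emptyset$ and $\eta_j=0$. Hence
$$d(\Psi^A_j,g_j)=d(\Psi^B_j,\hat f^B_j).$$

- **$j\in T_z$.** For every $j\in T'_z$ we have $I_j\subseteq B$. Hence $\Psi^A_j=\Psi^B_j=\phi_j$ and $\hat f^A_j=\hat f^B_j=\hat f_j$. We claim that
$$\sum_{j\in T_z}d(\phi_j,g_j)\lesssim\sum_{j\in T_z'}\big(d(\phi_j,\hat f_j)+L\big).\tag{13}$$

Let us prove (13). The inequality $ay\le d(a,x)+x(e^y-1)$, with $a=\phi_j$, $x=\hat f_j$ and $y=\log(\hat f_j/g_j)$, gives

$$d(\phi_j,g_j)\le2d(\phi_j,\hat f_j)+(\hat f_j-g_j)^2/g_j.$$

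If $\hat f_j=0$ then $\phi_j=0$, and this bound remains valid with $0/0=0$.

We bound the last term in two ways. If $\hat f_j\ge F_j/4$, then $g_j\ge F_j/8$ and the term is at most $2\eta_j^2/F_j$. Otherwise, the term is at most $2\hat f_j+g_j\le3F_j$. In this case $f_j+1-\hat f_j>F_j/2$, which implies $F_j\le8\rho_j+8$. In both cases,

$$d(\phi_j,g_j)\lesssim d(\phi_j,\hat f_j)+\eta_j^2/F_j+\rho_j+1.\tag{14}$$

For $j\in T_z$ we have $\sqrt j\ge z/2\ge4r\ell$. Proposition 4 then gives $|\eta_j|\le2\sum_sc_s|f_{j+s}-\hat f_{j+s}|+2$. By the Cauchy-Schwarz inequality,

$$\eta_j^2/F_j\lesssim\sum_sc_s\rho_{j+s}+1.$$

The weights do not depend on $j$, and $j+s\in T_z'$. Summing (14) over $T_z$ and applying (11) proves (13).

**The iteration.** We add the three cases and apply Proposition 3(i) to $A$ and to $B$. Together with Proposition 3(ii), this yields

$$\mathcal E(A)\le\tfrac12\mathcal E(A)+C\mathcal E(B)+CL|J_t|.$$

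By (10), $\mathcal E(B)\le\mathcal E(A_{t+1})-\mathcal E(A_t)$. Rearranging, there is an absolute constant $\vartheta\in(0,1)$ such that

$$\mathcal E(A_t)\le\vartheta\,\mathcal E(A_{t+1})+Ct^2\Lambda_k\qquad\text{for all }t\ge1.$$

The sequence $\mathcal E(A_t)$ is bounded by the cost of the whole alphabet, and $\sum_t\vartheta^{t-1}t^2$ converges. Iterating gives the localization theorem.

**Theorem 5** *For a typical sample, every $\beta$-PML distribution in $\Delta_m$ and every $k\ge0$,*

$$\mathcal E\big(\{u:|\sqrt{\lambda_u}-\sqrt k|\le w\}\big)\lesssim\Lambda_k\lesssim L^4\sqrt k+L^7.$$

Thus a window pays only for the number of counts it contains. For comparison, counting all the profiles bounds the cost by a quantity of order $\sqrt n$.

### 4.4 Goodness of Fit

If $|\sqrt j-\sqrt k|\le1$, then $I_j\subseteq A_1$. Theorem 5, Proposition 3(i) and (11) therefore give

$$\sum_{j:\,|\sqrt j-\sqrt k|\le1}\rho_j\lesssim\Lambda_k.\tag{15}$$

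We call $k$ *small* if $\sqrt k<4rb\asymp L^{5/2}$, and *large* otherwise. For small $k$ we have $\Lambda_k\lesssim L^7$, so that $\rho_k\lesssim L^7$.

For large $k$ we set, from now on, $\ell=\lfloor\sqrt k/(4r)\rfloor$. Then

$$\ell\ge b,\qquad\ell\ge\sqrt k/(8r),\qquad\Lambda_k\lesssim L^5\ell.\tag{16}$$

The weights of Proposition 4 satisfy $\sum_sc_s^2\le32b/\ell$. By the Cauchy-Schwarz inequality and (15),

$$\sum_{s=0}^\ell c_s|f_{k+s}-\hat f_{k+s}|\lesssim\sqrt{\frac b\ell F_k\Lambda_k}\lesssim L^{7/2}\sqrt{F_k}.\tag{17}$$

Proposition 4(ii) with $\gamma=1$ now shows that $\rho_k\lesssim L^7$ for large $k$ as well. Hence

$$|f_k-\hat f_k|\lesssim L^{7/2}\sqrt{F_k}\qquad\text{for all }k\ge0.\tag{18}$$

Let $\bar\Phi_k(q)=\sum_u\pi_k(nq(u))$ be the expected value of $\Phi_k$ in a Poisson sample from $q$. Notice that $(\sqrt{f_k}-\sqrt{\hat f_k})^2\le2\rho_k+1$. Combining (18) with (6) and (7), we obtain the following.

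**Theorem 6** *For every $p\in\mathcal P$, with probability at least $1-\delta$, every $\beta$-PML distribution satisfies*

$$\Big|\sqrt{\bar\Phi_k(\hat p)}-\sqrt{\Phi_k}\Big|+\Big|\sqrt{\bar\Phi_k(p)}-\sqrt{\Phi_k}\Big|\lesssim L^{7/2}\qquad\text{for all }k\ge1.$$

## 5. The MSE of the PML Estimator

We begin with the missing mass. Define

$$Z=\sum_{u\in I_1}\big(\lambda_u\mathbb 1(Y_u=0)-\mathbb 1(Y_u=1)\big).$$

Under $\mathbb P$, its terms are centered and bounded by $(r+1)^2\lesssim L$. Their second moments sum to $\sum_{u\in I_1}(\lambda_u+1)\pi_1(\lambda_u)\lesssim L\hat f_1$. Since $I_0\subseteq I_1$, we also have $\mathbb E_{\mathbb Q}Z=n\hat M_0^{PML}-\phi_1+O(n\varepsilon)$. Proposition 3(iii) and Theorems 5 and 6 give

$$|n\hat M^{PML}_0-\phi_1|\lesssim L^4\sqrt{\hat f_1}+L^8\lesssim L^4\sqrt{\phi_1}+L^8.\tag{19}$$

That is, PML reproduces Turing's formula $\phi_1/n$. By (7) and (9), the same bound holds for $|n\hat M_0^{PML}-nM_0|$.

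Now let $1\le k\le n$. Our goal is

$$n|\hat M^{PML}_k-M_k|\lesssim L^6\sqrt{k\phi_k}.\tag{20}$$

If $\phi_k=0$, both $M_k$ and its estimate vanish. Otherwise, $nM_k$ is a sum of $\phi_k$ rates close to $k$, and under $\mathbb Q$ so is $\sum_u\lambda_u\mathbb 1(Y_u=k)$. The left side of (20) is therefore at most $\sigma_k\phi_k+1$. This proves (20) when $\phi_k\le C_1L^{10}$, for any fixed constant $C_1$.

We may thus assume that $\phi_k>C_1L^{10}$, with $C_1$ large. By Theorem 6, $f_k\asymp\hat f_k\asymp F_k\asymp\phi_k$. Define

$$Z_0=\sum_{u\in I_k}(\lambda_u-\hat\theta_k)\mathbb 1(Y_u=k),\qquad\Gamma=\sum_u(\mu_u-k)\tilde\pi_k(\mu_u)-\sum_u(\lambda_u-k)\tilde\pi_k(\lambda_u).$$

These quantities satisfy

$$n\hat M_k^{PML}-\phi_k\hat\theta_k=\mathbb E_{\mathbb Q}Z_0+O(n^2\varepsilon),\qquad f_k(\theta_k-\hat\theta_k)=\Gamma-(f_k-\hat f_k)(\hat\theta_k-k).$$

Using (8), (18) and $|\hat\theta_k-k|\le\sigma_k$, we obtain

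$$n|\hat M^{PML}_k-M_k|\lesssim|\mathbb E_{\mathbb Q}Z_0|+|\Gamma|+L^{9/2}\sqrt{k\phi_k}.\tag{21}$$

It remains to bound the first two terms on the right.

### 5.1 Small k Analysis

By the definition of $\hat\theta_k$ we have $\mathbb E_{\mathbb P}Z_0=0$. Proposition 3(iii) with $V=\sigma_k^2\hat f_k$ and Theorem 5 give

$$|\mathbb E_{\mathbb Q}Z_0|\lesssim\sigma_k\big(\sqrt{L^7\phi_k}+L^7\big)\lesssim L^{9/2}\sqrt{k\phi_k}.$$

For $\Gamma$ we use the GT identity $x\pi_k(x)=(k+1)\pi_{k+1}(x)$. A rate $x$ that is close to exactly one of $k$ and $k+1$ has $|\sqrt x-\sqrt{k+1}|>r-1$. Hence (6) gives

$$\sum_u\lambda_u\tilde\pi_k(\lambda_u)=(k+1)\big(\hat f_{k+1}+O(\varepsilon)\big),$$

and similarly for $\mu$. In particular, $(k+1)F_{k+1}\lesssim(\sqrt k+r)^2F_k\lesssim L^5\phi_k$. By (18),

$$|\Gamma|\le(k+1)|f_{k+1}-\hat f_{k+1}|+k|f_k-\hat f_k|+1\lesssim L^6\sqrt{k\phi_k}.$$

This proves (20) for small $k$.

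### 5.2 Large k Analysis

Write $x-k=(kb/\ell)\,\gamma(\ell\log(x/k))$, where $\gamma(y)=(\ell/b)(e^{y/\ell}-1)$. Since $\ell\ge b$, this function satisfies the condition of Proposition 4(ii). By (16) and (17),

$$|\Gamma|\lesssim\frac{kb}\ell L^{7/2}\sqrt{F_k}\lesssim L^6\sqrt{k\phi_k}.$$

A direct application of Proposition 3(iii) to $Z_0$ would charge the cost of the whole window to one count, and lose a factor of $k^{1/4}$. We avoid this loss by sharing the cost among $\ell$ counts. For $1\le s\le\ell$ define

$$Z_s=\sum_{u\in I_k}(\lambda_u-\hat\theta_k)(k/\lambda_u)^s\,\mathbb 1(Y_u=k+s).$$

As a function of $x$, $(k/x)^s\pi_{k+s}(x)$ is proportional to $\pi_k(x)$. Hence $\mathbb E_{\mathbb P}Z_s=0$.

Exchanging the counts of two symbols does not change the profile. Therefore, for $u\in I_k$ and $v\in I_{k+s}$,

$$\mathbb Q_0(Y_u=k,\,Y_v=k+s)=(\lambda_v/\lambda_u)^s\,\mathbb Q_0(Y_u=k+s,\,Y_v=k).$$

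We multiply by $\lambda_u-\hat\theta_k$ and sum over $u$ and $v$. This gives

$$\mathbb E_{\mathbb Q_0}\Big(Z_0\sum_{v\in I_{k+s}}\mathbb 1(Y_v=k+s)\Big)=\mathbb E_{\mathbb Q_0}\Big(Z_s\sum_{v\in I_{k+s}}(\lambda_v/k)^s\,\mathbb 1(Y_v=k)\Big).\tag{22}$$

For $v\in I_{k+s}$ we have $(\lambda_v/k)^s\le\exp(2\ell(r+1)/\sqrt k)\le e$. Both integrands in (22) are $O(n^3)$, so we may replace $\mathbb Q_0$ by $\mathbb Q$ at a cost of $O(n^3\varepsilon)$. Under $\mathbb Q$, the sum on the left equals $\phi_{k+s}$, while the sum on the right is at most $e\phi_k$. Further, $\phi_{k+s}\gtrsim\phi_k$ by Proposition 4(i) and (7), since $C_1$ is large. Averaging over $s$, we conclude that

$$|\mathbb E_{\mathbb Q}Z_0|\lesssim\frac1\ell\,\mathbb E_{\mathbb Q}\sum_{s=1}^\ell|Z_s|+1.$$

Now, $\sum_s|Z_s|$ is the maximum of the $2^\ell$ variables $\sum_s\pm Z_s$. Each of them is a sum over $u\in I_k$ of terms bounded by $e\sigma_k$. Their second moments sum to at most $e^3\sigma_k^2\ell\hat f_k$, because $\pi_{k+s}(\lambda_u)\le e\pi_k(\lambda_u)$ on $I_k$. By Theorem 5 and (16), Proposition 3(iii) applies with $\tau\lesssim L^5\ell$. Hence

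$$|\mathbb E_{\mathbb Q}Z_0|\lesssim\sigma_k\big(\sqrt{L^5\phi_k}+L^5\big)\lesssim L^{7/2}\sqrt{k\phi_k}.$$

By (21), this proves (20) for large $k$. We have reached our main result.

**Theorem 7** *Let $\mathcal P$ be $\Delta_m$ or $\Delta$, and let $p\in\mathcal P$. With probability at least $1-\delta$, every $\beta$-PML distribution satisfies*

$$|\hat M^{PML}_k-M_k|\lesssim L^6\,\frac{\sqrt{k\Phi_k}}n\quad\text{for all }k\ge1,\qquad|\hat M^{PML}_0-M_0|\lesssim\frac{L^4\sqrt{\Phi_1}+L^8}n.$$

The missing mass error never exceeds one, so it is also $O(L^4/\sqrt n)$ on this event. To bound the MSE we take $\delta=n^{-2}$. For $1\le k\le n/2$, Stirling's formula gives

$$k\,\mathbb E\Phi_k=n\sum_up(u)\,\mathrm{Bin}\big(k-1;n-1,p(u)\big)\lesssim n/\sqrt k.$$

**Corollary 8** *For $\beta\ge1/n$ and every $0\le k\le n/2$,*

$$R_n(\hat M_k^{PML},\mathcal P)\lesssim\frac{\log^{12}n}{n\sqrt{k+1}}.$$

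By (1) and the lower bound of order $1/n$ for the missing mass, this is the minimax risk over $\Delta$ up to a logarithmic factor. A single fitted distribution attains it for all these $k$'s.

## 6. Simultaneous Convergence Rates

The bounds of Theorem 7 hold on one event and depend only on the sample. They therefore define a confidence region for any collection of OP's.

To summarize them, let $D$ be the number of distinct positive counts in the sample. Since $\sum_kk\Phi_k=n$, we have $D\le\sqrt{2n}$ and $\sum_k\sqrt{k\Phi_k}\le\sqrt{Dn}$. This gives the following.

**Corollary 9** *With probability at least $1-\delta$,*

$$\sum_{k=0}^n(\hat M_k^{PML}-M_k)^2\lesssim\frac{L^{12}}n,\qquad\sum_{k=0}^n|\hat M_k^{PML}-M_k|\lesssim L^6\sqrt{\frac Dn}\lesssim\frac{L^6}{n^{1/4}}.$$

*In particular, for $\beta\ge1/n$ the sum of all $n+1$ MSE's is $O(\log^{12}n/n)$, for every $p\in\mathcal P$.*

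Up to logarithmic factors, PML estimates the entire vector of OP's with the squared error that is unavoidable for the missing mass alone. In comparison, the uniform guarantee for the GT-ML hybrid is $O(n^{-4/5})$ for a single coordinate. The $\ell_1$ rate matches the lower bound of Acharya et al. (2013) up to logarithmic factors, and it improves when the sample has few distinct counts.

## 7. Additional Properties

Theorem 6 also applies to properties of $p$ itself. It implies that

$$|\bar\Phi_j(\hat p)-\bar\Phi_j(p)|\lesssim L^{7/2}\sqrt{\Phi_j}+L^7.$$

We sum this over $1\le j\le\sqrt n$, using $\sum_j\sqrt{\Phi_j}\le(\sum_jj\Phi_j)^{1/2}(\sum_j1/j)^{1/2}\le\sqrt{nL}$. The remaining counts contribute at most $2\sqrt n$, since $\sum_jj\bar\Phi_j(q)=n$ for every $q$. Hence $\sum_{j\ge1}|\bar\Phi_j(\hat p)-\bar\Phi_j(p)|\lesssim L^7\sqrt n$, and PML competes with every linear estimator that has bounded coefficients.

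**Corollary 10** *Let $U$ be a property such that $|U(q)-\sum_{j\ge1}h_j\bar\Phi_j(q)|\le\alpha$ for all $q\in\mathcal P$. Then, with probability at least $1-\delta$,*

$$|U(\hat p)-U(p)|\le2\alpha+CL^7\sqrt n\,\sup_j|h_j|.$$

For example, let $U(q)=\sum_ue^{-nq(u)}(1-e^{-nq(u)})$ be the expected number of new symbols when a Poisson sample is doubled. Here $h_j=(-1)^{j+1}$ and $\alpha=0$ (Good and Toulmin, 1956).

For Shannon entropy, $H(p)=-\sum_up(u)\log p(u)$, the logarithmic losses disappear. The minimax MSE over $\Delta_m$ is of order $(m/(n\log n))^2+(\log m)^2/n$ whenever $n\gtrsim m/\log m$ (Jiao et al., 2015; Wu and Yang, 2016). In Appendix D we show that PML attains it.

**Theorem 11** *Let $\hat p$ be an exact PML distribution over $\Delta_m$. For all $m,n\ge2$,*

$$\sup_{p\in\Delta_m}\mathbb E\big(H(\hat p)-H(p)\big)^2\lesssim\left(\frac m{n\log n}\right)^2+\frac{\log^2m}n.$$

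This removes the restriction to accuracies above $n^{-1/3}$. It is consistent with Han (2021), whose result rules out optimality for all Lipschitz properties together.

## 8. Discussion and Conclusions

We showed that maximizing the likelihood of the profile solves the OP estimation problem up to logarithmic factors. The fitted distribution reproduces Turing's formula for the missing mass, and it matches the best smoothed estimators at higher counts. It needs no threshold, bandwidth or sample splitting.

The key observation is that the misfit inside a window of counts is bounded by a constant times the misfit in a surrounding layer, plus the local noise. A large misfit would therefore have to grow geometrically as the window expands, which is impossible.

Two limitations remain. First, our constants and powers of $\log n$ are large, so the results describe rates and do not give practical confidence intervals. We do not know whether the PML estimate of the missing mass has an MSE of $O(1/n)$. Second, the guarantees are statistical. They give nearly optimal rates when $\log(1/\beta)$ is polylogarithmic in $n$. The efficient approximations of Pavlichin et al. (2019) and Charikar et al. (2022) are not known to be this accurate. Since our proof compares $\hat p$ only with modifications inside a window, an efficient algorithm might achieve the same guarantees by optimizing one window at a time.

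## Appendix A - A Proof for Proposition 2

First let the $N_u$ be independent $\mathrm{Pois}(\mu_u)$ variables. By (6), they are all close to their rates except with probability $\varepsilon$. On this event we have the following representations.

- $\phi_j$ equals $\sum_u\mathbb 1(N_u=j)$, summed over the $u$ with $\mu_u$ close to $j$. This sum has mean $f_j$, so (5) gives (7).
- $nM_k-\phi_k\theta_k$ equals $\sum_u(\mu_u-\theta_k)\mathbb 1(N_u=k)$, summed over the $u$ with $\mu_u$ close to $k$. This sum has mean zero, variance at most $\sigma_k^2f_k$, and terms bounded by $\sigma_k$. Bernstein's inequality gives (8).
- $nM_0-\phi_1$ equals $\sum_u(\mu_u\mathbb 1(N_u=0)-\mathbb 1(N_u=1))$, summed over the $u$ with $\mu_u$ close to $1$. This sum has mean zero, variance $O(Lf_1)$, and terms of size $O(L)$. Bernstein's inequality gives (9).

For counts above $(\sqrt n+r)^2$ these sums are empty, so only $O(n+L)$ conditions are involved. With large enough constants in (7)–(9), the total failure probability is at most $e^{-2L}$.

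Conditioning on $\sum_uN_u=n$ returns the original sampling model. By (4), it multiplies this probability by at most $e\sqrt n\le e^L$. Finally, $e^{-L}\le\delta$. ■

## Appendix B - A Proof for Proposition 3

**(i)** For nonnegative numbers $z_j$, independence gives

$$\mathbb E_{\mathbb P}\prod_jz_j^{\Psi^A_j}=\prod_{u\in A}\Big(1+\sum_j\tilde\pi_j(\lambda_u)(z_j-1)\Big)\le\exp\Big(\sum_j\hat f^A_j(z_j-1)\Big).$$

Let $\psi$ be a possible value of $\Psi^A$. Choosing $z_j=\psi_j/\hat f^A_j$ wherever $\hat f_j^A>0$, we get

$$\mathbb P(\Psi^A=\psi)\le\exp\Big(-\sum_jd(\psi_j,\hat f^A_j)\Big).$$

Under $\mathbb Q$, the vector $\Psi^A$ sums to $|A|$, vanishes outside $J$, and has $\Psi^A_j\le n$ for $j\ge1$. Its entropy is thus at most $|J|\log(n+1)\le L|J|$. By the data processing inequality,

$$\mathcal E(A)\ge\sum_\psi\mathbb Q(\Psi^A=\psi)\log\frac{\mathbb Q(\Psi^A=\psi)}{\mathbb P(\Psi^A=\psi)}\ge\mathbb E_{\mathbb Q}\sum_jd(\Psi^A_j,\hat f^A_j)-L|J|.$$

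**(ii)** We may assume that $A$ is nonempty and that $G$ has total mass $|G|>0$. Let $\bar g_j=\int\pi_j\,dG$. Then $\bar g_j\ge g_j$, and $\sum_j(\bar g_j-g_j)\le2\varepsilon$ by (6).

Fix $y$ in the support of $\mathbb Q_A$, with profile $\psi$. Draw the rates $\lambda'_u$, $u\in A$, independently from $G/|G|$. The resulting counts are independent with law $\bar g/|G|$, so their profile is multinomial. Hence

$$\mathbb E\,W_{\lambda'}(\psi)=\frac{\prod_{j\ge0}\pi_{\psi_j}(\bar g_j)}{\pi_{|A|}(|G|)}=\frac{\prod_{j\ge0}\pi_{\psi_j}(\psi_j)}{\pi_{|A|}(|G|)}\exp\Big(-\sum_jd(\psi_j,\bar g_j)\Big).$$

Since $\pi_i(i)$ decreases in $i$, we have $\pi_{|A|}(|G|)\le\pi_{|A|}(|A|)\le\pi_{\psi_0}(\psi_0)$. This cancels the factor with $j=0$, which is the only one that could depend on $m$. Every other factor equals one if $j\notin J$, and is at least $e^{-L}$ otherwise. Also, $d(\psi_j,\bar g_j)\le d(\psi_j,g_j)+\bar g_j-g_j$.

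We average Proposition 1 over $\lambda'$ and use $\mathbb Q\le2\mathbb Q_0$. This gives

$$\log\frac{\mathbb Q(Y_A=y)}{\mathbb P(Y_A=y)}\le\log\frac2\beta+L|J|+2\varepsilon+\sum_jd(\psi_j,g_j).$$

Taking the expectation under $\mathbb Q$ proves the claim.

**(iii)** For $|y|\le1$ we have $e^y\le1+y+y^2$. Hence $\mathbb E_{\mathbb P}e^{\pm tZ_i}\le e^{t^2V}$ for $0<t\le1/\sigma$. The Donsker-Varadhan inequality states that $\mathbb E_{\mathbb Q}h\le\mathcal E(A)+\log\mathbb E_{\mathbb P}e^h$ for every bounded function $h$ of $Y_A$. Therefore

$$t\,\mathbb E_{\mathbb Q}\max_i|Z_i|\le\tau+t^2V.$$

We conclude by choosing $t=\min(\sqrt{\tau/V},1/\sigma)$. ■

## Appendix C - A Proof for Proposition 4

**(i)** We have $\sqrt{j+s}-\sqrt j\le\ell/(2\sqrt j)\le1$. If $x$ is close to $j$, then $|\log(x/j)|\le4r/\sqrt j\le1/\ell$. This proves the first two claims. Next,

$$(x/j)^s\pi_j(x)=\kappa_s\pi_{j+s}(x),\qquad\kappa_s=\prod_{i=1}^s(1+i/j)\in[1,2],$$

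where the upper bound follows from $\ell^2/j\le1/(16r^2)$. A rate $x$ that is close to exactly one of $j$ and $j+s$ has $|\sqrt x-\sqrt{j+s}|>r-1$. Thus (6) gives

$$\Big|\sum_u(\mu_u/j)^s\tilde\pi_j(\mu_u)-\kappa_sf_{j+s}\Big|\le\kappa_s\varepsilon,\tag{23}$$

and similarly for $\lambda$ and $\hat f$. The sum in (23) lies between $f_j/e$ and $ef_j$, which completes part (i).

**(ii)** We first construct the weights. Let $\nu=\lceil80L\rceil$, so that $b=4\nu^2$. Let $q$ be a real polynomial of degree at most $\nu$, and let $\|q\|$ be its maximal absolute value on $[0,1]$. Markov's inequality for polynomials states that $\|q'\|\le2\nu^2\|q\|=(b/2)\|q\|$.

This has two consequences. First, $|q^{(i)}(0)|\le(b/2)^i\|q\|$. Second, $|q|\ge\|q\|/2$ on a subinterval of length $1/b$. This subinterval contains at least $n_0=\lfloor\ell/b\rfloor\ge\ell/(2b)$ of the points $s/\ell$. Therefore

$$|q^{(i)}(0)|\le2(b/2)^i\,\big\|(q(s/\ell))_{s=0}^\ell\big\|_*,$$

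where the norm $\|\cdot\|_*$ is the average of the $n_0$ largest absolute values of a vector.

By the Hahn-Banach theorem, there are numbers $c_{i,s}$ such that $q^{(i)}(0)=\sum_sc_{i,s}q(s/\ell)$ for all such $q$, and $|\sum_sc_{i,s}v_s|\le2(b/2)^i\|v\|_*$ for all vectors $v$. Testing on sign vectors and on coordinate vectors gives

$$\sum_s|c_{i,s}|\le2(b/2)^i,\qquad|c_{i,s}|\le2(b/2)^i/n_0.$$

Define $c_s=\sum_{i=0}^\nu b^{-i}|c_{i,s}|$. Then $\sum_sc_s\le4$ and $c_s\le8b/\ell$. These weights depend neither on $j$ nor on $\gamma$.

Now let $\alpha_s=\sum_{i=0}^\nu a_ic_{i,s}$, so that $|\alpha_s|\le c_s$. For $|y|\le1$, consider $q(t)=\sum_{i=0}^\nu(yt)^i/i!$. It satisfies $q^{(i)}(0)=y^i$ for $i\le\nu$, and $|q(t)-e^{yt}|\le2^{1-\nu}$ on $[0,1]$. Hence

$$\Big|\gamma(y)-\sum_s\alpha_se^{sy/\ell}\Big|\le\sum_{i>\nu}b^{-i}+4\cdot2^{1-\nu}\le\varepsilon.$$

Setting $y=\ell\log(x/j)$, we get $|h(x)-\sum_s\alpha_s(x/j)^s|\le\varepsilon$ for all $x$ close to $j$. By (23), the left side in part (ii) is at most

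$$2\sum_sc_s|f_{j+s}-\hat f_{j+s}|+16\varepsilon+\varepsilon(f_j+\hat f_j).$$

The last two terms add up to less than one, since $f_j,\hat f_j\le n$. ■

## Appendix D - A Proof for Theorem 11

Replacing $\lambda_u$ by $e^t\lambda_u$ changes $\log W_\lambda(\phi)$ by

$$\log\mathbb E_{\mathbb Q_0}e^{tY_u}-\lambda_u(e^t-1).$$

As shown in the proof of Proposition 1, an exact PML maximizes $W_x(\phi)$ over all rates $x$. The expression above is therefore maximal at $t=0$. Its first two derivatives give

$$\mathbb E_{\mathbb Q_0}Y_u=\lambda_u,\qquad\mathrm{Var}_{\mathbb Q_0}(Y_u)\le\lambda_u.\tag{24}$$

Symbols with $\lambda_u=0$ contribute nothing below.

**The case $m\le\sqrt n$.** Let $H_{emp}$ be the entropy of the empirical distribution. By (24) and $d(y,x)\le(y-x)^2/x$,

$$n\big(H(\hat p)-H_{emp}\big)=\sum_u\mathbb E_{\mathbb Q_0}d(Y_u,\lambda_u)\in[0,m].$$

The MSE of $H_{emp}$ is $O(m^2/n^2+(\log m)^2/n)$, uniformly over $\Delta_m$ (Jiao et al., 2017). Since $m^2/n^2\le1/n$, the theorem follows.

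**The case $m>\sqrt n$.** We work on the event where Theorem 6 holds with $\delta=1/n$ and, in addition, $P_p(\Phi)\ge e^{-3\sqrt n}/n$. There are at most $e^{3\sqrt n}$ profiles, so the complement has probability at most $2/n$. It contributes at most $2(\log m)^2/n$ to the MSE. Since $\log n\le2\log m$, it suffices to show that on our event,

$$n\big(H(\hat p)-H(p)\big)=\sum_u\mu_u\log\mu_u-\sum_u\lambda_u\log\lambda_u$$

has a root mean square of $O(m/\log n+\sqrt n\log n)$.

Define $a(j)=j(\sum_{1\le i<j}1/i-\gamma_0)$, where $\gamma_0$ is Euler's constant. Let $E_1(x)=\int_1^\infty e^{-xt}\,dt/t$. For $Y\sim\mathrm{Pois}(x)$ we have the identity used by Grassberger (2003),

$$\bar a(x)\triangleq\mathbb E\,a(Y)=x\left(\int_0^1\frac{1-e^{-xt}}t\,dt-\gamma_0\right)=x\log x+xE_1(x).\tag{25}$$

We treat $xE_1(x)$ and $\bar a(x)$ separately.

For the first we use polynomial approximation, in the spirit of Jiao et al. (2015) and Wu and Yang (2016). The Laguerre polynomials $\mathcal L_i(x)=\sum_j\binom ij(-x)^j/j!$ satisfy

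$$|\mathcal L_i(x)|\le e^{x/2},\qquad(1-z)\sum_{i\ge0}\mathcal L_i(x)z^i=e^{-xz/(1-z)}$$

for $x\ge0$ and $0\le z<1$ (Szegő, 1975). The integral of the right side over $z\in[0,1]$ is $1-xe^xE_1(x)$. Integrating the series term by term gives

$$xE_1(x)=\sum_{i\ge1}\frac{e^{-x}(1-\mathcal L_i(x))}{(i+1)(i+2)}.$$

We truncate this series at $K=\lceil\frac18\log_2n\rceil$. The error is at most $2/K$ for all $x\ge0$. The truncated sum has the form $\sum_{j=1}^Kh_j\pi_j(x)$, with $|h_j|\le2^K\le2n^{1/8}$. By Theorem 6 and $\bar\Phi_j\le m$,

$$\Big|\sum_u\mu_uE_1(\mu_u)-\sum_u\lambda_uE_1(\lambda_u)\Big|\lesssim\frac m{\log n}+n^{1/8}\sqrt m\,\log^{9/2}n\lesssim\frac m{\log n}+\sqrt n.\tag{26}$$

For $\bar a$, we compare both distributions with the statistic $S=\sum_ua(N_u)$. Adding an observation to a sample of size $i$ changes $S$ by at most $1+\log(i+1)$. The Efron-Stein inequality therefore gives $\mathrm{Var}(S)\lesssim n\log^2n$. For the same reason, replacing the sample size by a $\mathrm{Pois}(n)$ variable changes the mean of $S$ by $O(\sqrt n\log n)$. Hence

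$$\mathbb E\Big(S-\sum_u\bar a(\mu_u)\Big)^2\lesssim n\log^2n.\tag{27}$$

Next, let $\xi_u=d(Y_u,\lambda_u)+a(Y_u)-Y_u\log Y_u$. The difference $\xi_u-a(Y_u)$ is affine in $Y_u$. By (24), it has the same mean under $\mathbb Q_0$ and $\mathbb P$. Since $\sum_ua(Y_u)=S$ under $\mathbb Q_0$,

$$S-\sum_u\bar a(\lambda_u)=\mathbb E_{\mathbb Q_0}\sum_u(\xi_u-\mathbb E_{\mathbb P}\xi_u).$$

We have $|a(j)-j\log j|\le1$ for all $j$. Together with (5), this gives $\log\mathbb E_{\mathbb P}e^{t(\xi_u-\mathbb E_{\mathbb P}\xi_u)}\le Ct^2$ for $|t|\le1/2$. On our event, $P_{\hat p}(\phi)\ge P_p(\phi)\ge e^{-3\sqrt n}/n$, so that

$$D_{KL}(\mathbb Q_0\|\mathbb P)=-\log\big(\pi_n(n)P_{\hat p}(\phi)\big)\lesssim\sqrt n.$$

The Donsker-Varadhan inequality with $t=\pm1/(2\log(en))$ yields

$$\Big|S-\sum_u\bar a(\lambda_u)\Big|\lesssim\frac m{\log n}+\sqrt n\log n.\tag{28}$$

Combining (25)–(28) completes the proof. ■

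## Appendix E - Unbounded Alphabets

For $q\in\Delta$, let $q^{(m)}$ be its normalized restriction to the first $m$ symbols. Then $q^{(m)}\to q$ in $\ell_1$.

Fix $p\in\Delta$, a sample $x^n$, and a $\beta$-PML distribution $\hat p\in\Delta$ for this sample. The probability of the profile is continuous in $\ell_1$. Hence $\hat p^{(m)}$ is a $(\beta/2)$-PML distribution over $\Delta_m$ for all large $m$. The quantities $M_k$, $\hat M_k^{PML}$ and, for $k\ge1$, $\bar\Phi_k$ converge as well.

Consider the bounds of Theorems 6 and 7 for finite alphabets, with $\beta/2$ in place of $\beta$. If $(x^n,p,\hat p)$ violates one of them, then so does $(x^n,p^{(m)},\hat p^{(m)})$ for all large $m$. For each $m$, the samples that admit a violation have $p^{(m)}$-probability at most $\delta$. By Fatou's lemma, the samples that admit a violation over $\Delta$ have $p$-probability at most $\delta$. Replacing $\beta$ by $\beta/2$ at most doubles $L$, so both theorems hold for $\Delta$. ■
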